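# Sharp Exponents for the Convergence of the Nonmonotone Scaled Gradient Projection Method on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonettini, Zanella and Zanni proved that, when the initial level set is bounded, the accumulation points of their scaled gradient projection (SGP) method are stationary. We study convergence of the whole sequence for the original nonmonotone method, with memory $M\ge2$, on an arbitrary closed convex subset of $\mathbb R^N$. The objective is convex, its initial level set is bounded, and its gradient is $\nu$-Hölder continuous there, with $0<\nu<1$. For an explicit exponent $\kappa=\kappa(\nu,M)$, the iterates converge to a minimizer if $\kappa<2$ and the scaling matrices approach a fixed positive definite matrix at a rate $O(k^{-p})$ with $p>1-1/\kappa$. Box-constrained examples with suitably chosen admissible steplengths show that convergence can fail if $p<1-1/\kappa$, and can fail even without scaling if $\kappa>2$. Consequently, convergence is guaranteed for every memory if and only if $\nu\ge1/3$ and $p\ge(1-\nu)/(1+\nu)$.

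AMS classification scheme numbers: 65K05, 65K10, 90C25

Keywords: gradient projection methods, nonmonotone line-search, variable metric, Hölder continuous gradient.

## 1. Introduction

Variational models for image deblurring lead to problems of the form
$$\min\ f(x)\quad\text{sub. to}\quad x\in\Omega, \tag{1}$$
where $\Omega\subset\mathbb R^N$ is closed and convex and $f$ is continuously differentiable and often convex. The SGP method of Bonettini, Zanella and Zanni [1] addresses (1) by combining a steplength $\alpha_k$, a scaling matrix $D_k$ and the nonmonotone line-search of Grippo, Lampariello and Lucidi [2]. This line-search compares a trial value with the largest of the last $M$ objective values. For $D_k=I$ one obtains the framework of the spectral projected gradient method [3]. Theorem 2.1 of [1] states that every accumulation point is stationary if the initial level set is bounded. When the solution is not unique, it leaves open whether the iterates converge.

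For convex objectives this question has mainly been studied in the monotone case $M=1$. Iusem [4] proved convergence without scaling. Bonettini and Prato [5] extended his argument to SGP under a condition that amounts to $\sum_k\|D_k-I\|<\infty$, and related summability conditions appear in [6, 7]. The results of [4, 5] need only continuity of the gradient.

Ferreira, Lemes and Prudente [8] analyse SGP with general nonmonotone line-searches. They note that the decay of the nonmonotonicity tolerance available for the average-type rule is not guaranteed for the max-type rule used in [1]. For the max-type rule, Azmi and Bernreuther [9] prove convergence of an unscaled forward-backward method on convex problems with Lipschitz gradient; see also [10] for the spectral projected gradient method. Jia and Wang [11] prove convergence under a locally Lipschitz gradient and the Kurdyka–Łojasiewicz property.

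In this work we determine how memory, smoothness and scaling interact. Suppose that $f$ is convex, its initial level set is bounded, and $\nabla f$ is $\nu$-Hölder continuous on that set. For $0<\nu<1$ and $M\ge2$, put
$$\kappa=\kappa(\nu,M)=\frac{1+\nu}{2\nu}-\frac{(1-\nu)^2}{2\nu(1+\nu)^{M-1}} . \tag{2}$$
Theorem 2.1 shows that the SGP iterates converge if $\kappa<2$ and $\|D_k-I\|=O(k^{-p})$ with $p>1-1/\kappa$. This threshold is below $1/2$, whereas summability requires $p>1$. Theorem 3.1 shows that neither exponent can be improved, for any $M\ge 2$, within the steplength choices allowed in [1]. In particular, the theorem of [5] does not extend to the nonmonotone algorithm, even for $D_k=I$. For a fixed $M$, the equality cases $\kappa=2$ and $p=1-1/\kappa$ are not decided here.

The last step of the convergence proof is the quasi-Fejér argument of [4, 5]. The main work is to show that its error terms are summable. For this we bound the oscillation of $f$ within one memory window; a Lipschitz counterpart of the first such bound is [11, Proposition 5.1]. We then control the effect of the constraints through the volume of a polar body, which is the quantity underlying the universal barrier of Nesterov and Nemirovskii [12]. The counterexamples are assembled scale by scale, as are those of Bolte and Pauwels [13] for other methods, although the construction is different.

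Section 2 recalls the algorithm and proves the convergence theorem. Section 3 contains the counterexamples, section 4 gives a consequence for deblurring, and section 5 concludes.

## 2. The algorithm and its convergence

### 2.1. The SGP method and its basic properties

We write $\|x\|_D=\sqrt{x^TDx}$. For $L>1$, let $\mathcal D_L$ be the set of symmetric matrices with eigenvalues in $[1/L,L]$.

**Algorithm SGP** [1]. Fix $x_0\in\Omega$, $\beta,\theta\in(0,1)$, $0<\alpha_{min}<\alpha_{max}$ and a positive integer $M$. For $k=0,1,\dots$, with $g_k=\nabla f(x_k)$:

1. Choose $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and $D_k\in\mathcal D_L$.
2. Let $y_k$ be the projection of $x_k-\alpha_kD_kg_k$ onto $\Omega$ in the norm $\|\cdot\|_{D_k^{-1}}$. Put $d_k=y_k-x_k$, and stop if $d_k=0$.
3. Put $F_k=\max_{0\le j\le\min(k,M-1)}f(x_{k-j})$. Let $\lambda_k$ be the first $\lambda\in\{1,\theta,\theta^2,\dots\}$ for which $f(x_k+\lambda d_k)\le F_k+\beta\lambda g_k^Td_k$.
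4. Set $x_{k+1}=x_k+\lambda_kd_k$.

The algorithm stops only at a stationary point, so we consider infinite runs. Throughout this section $M\ge2$, $0<\nu<1$, and the following assumption holds.

**(H)** The function $f$ is convex and continuously differentiable on $\Omega$, the set $\Omega_0=\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is $\nu$-Hölder continuous on $\Omega_0$.

Let $f_*$ be the optimal value, and put
$$f_k=f(x_k),\qquad s_k=\lambda_kd_k,\qquad \delta_k=-g_k^Td_k,\qquad \sigma_k=\lambda_k\delta_k,$$
$$e_k=F_k-f_*,\qquad \Delta_k=F_k-F_{k+M}.$$
The letter $C$ denotes positive constants independent of the iteration indices and of the auxiliary parameters $\tau$ and $\mu$ used below.

**Lemma 2.1** *Let $B_k=(\alpha_kD_k)^{-1}$ and $n_k=-g_k-B_kd_k$. The sequences $\{d_k\}$ and $\{n_k\}$ are bounded, and*
$$n_k^T(z-x_k)\le\delta_k\qquad\forall z\in\Omega, \tag{3}$$
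$$\|d_k\|^2\le C\delta_k,\qquad \|s_k\|^2\le C\lambda_k\sigma_k,\qquad \|s_k\|\le C\sigma_k/\sqrt{\delta_k}. \tag{4}$$

*Proof.* The optimality condition for the projection is $n_k^T(z-y_k)\le0$ for $z\in\Omega$. Hence
$$n_k^T(z-x_k)\le n_k^Td_k=\delta_k-d_k^TB_kd_k,$$
which gives (3). Taking $z=x_k$ gives the first inequality in (4), and the other two follow from it. In particular $\delta_k>0$, so the iterates stay in the compact set $\Omega_0$. Finally, $\|d_k\|\le C\|g_k\|\le C$. $\square$

The line-search gives
$$f_{k+1}\le F_k-\beta\sigma_k, \tag{5}$$
so $\{F_k\}$ is nonincreasing. By [1, Theorem 2.1] every accumulation point is stationary, and therefore a minimizer. Since the run is infinite, it follows that
$$0<e_{k+1}\le e_k,\qquad e_k\to0 .$$
Hölder continuity on the convex set $\Omega_0$ and $g_k^Ts_k\le0$ also give
$$f_{k+1}-f_k\le C\|s_k\|^{1+\nu}. \tag{6}$$

### 2.2. An estimate for steps along feasible directions

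A step reduces the distance to any supporting hyperplane of $\Omega$ by at most the fraction $\lambda_k$. The next lemma shows that the relative increases of these distances are also controlled by the $\lambda_k$, on average and up to a logarithm.

Let $K$ be the intersection of $\Omega$ with a closed ball containing all the $x_k$ and $y_k$. For $0<\tau\le1/2$, define
$$h_k(u)=\max_{z\in K}u^T(z-x_k)+\tau\|u\|,\qquad P_k=\{u:h_k(u)\le1\},\qquad r_k=\max_{u\in P_{k+1}}(-u^Ts_k).$$
Then $\tau\|u\|\le h_k(u)\le C\|u\|$, so $P_k$ is a convex body. Since $y_k\in K$, we have
$$h_{k+1}(u)=h_k(u)-u^Ts_k\ge(1-\lambda_k)h_k(u),\qquad -u^Ts_k\le r_kh_{k+1}(u), \tag{7}$$
and $0\le r_k<1$.

**Lemma 2.2** *For every finite interval $I$ of indices,*
$$\sum_{k\in I}r_k\le C\log(1/\tau)\Big(1+\sum_{k\in I}\lambda_k\Big).$$

*Proof.* Let $V_k$ be the volume of $P_k$, so that $|\log V_k|\le C\log(1/\tau)$. By telescoping, it suffices to prove
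$$r_k\le\log(V_k/V_{k+1})+C\lambda_k\log(1/\tau). \tag{8}$$
This is immediate if $\lambda_k>1/2$, so assume $\lambda_k\le1/2$.

By (7), the map $u\mapsto u/(1+u^Ts_k)$ sends $P_{k+1}$ injectively into $P_k$. Its Jacobian determinant is $(1+u^Ts_k)^{-N-1}$. If $c$ is the centroid of $P_{k+1}$, then $1+t\le \exp t$ and Jensen's inequality give
$$V_k\ge\int_{P_{k+1}}(1+u^Ts_k)^{-N-1}\,du\ge V_{k+1}\exp\big(-(N+1)c^Ts_k\big).$$

We use Minkowski's centroid theorem [14]: if a convex body in $\mathbb R^N$ has centroid $c$ and contains $u$, then it contains $c-(u-c)/N$. Applied to a point $u$ attaining $r_k$, it gives $(N+1)c=u+Nu'$ with $u'\in P_{k+1}$. By (7), $u'^Ts_k\le\lambda_k/(1-\lambda_k)\le2\lambda_k$. Therefore $\log(V_k/V_{k+1})\ge r_k-2N\lambda_k$, which proves (8). $\square$

### 2.3. A convergence analysis for SGP

Fix $k$ and choose $j\in\{k+1,\dots,k+M\}$ with $f_j=F_{k+M}$. Define
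$$b_l=F_k-f_l\quad(k<l\le j),\qquad A_k=\max_{k<l\le j}b_l,\qquad T_k=\sum_{l=k+1}^{k+M-1}(\lambda_l+r_l).$$
Thus $b_j=\Delta_k$, and (5) gives $\beta\sigma_l\le b_{l+1}$ for $k\le l<j$. In particular,
$$\beta\sigma_k\le A_k\le e_k,\qquad F_{k+1}-f_{k+1}\le A_k. \tag{9}$$
Let $t$ be the last index in $(k,j]$ with $b_t\ge A_k/2$.

The first two lemmas compare the oscillation $A_k$ with the decrease $\Delta_k$.

**Lemma 2.3** *There is a constant $C_1\ge1$ such that, for $t<l<j$ and $0<\tau\le 1/2$,*
$$A_k\le C_1\delta_l,\qquad A_k\le C_1(\delta_l+\tau)T_k.$$

*Proof.* Choose $i\in(k,t]$ with $b_i=A_k$, and put $\Lambda=\sum_{q=i}^{l-1}\lambda_q$. By (4), $\|x_l-x_i\|\le C\sqrt{\Lambda A_k}$. Convexity gives
$$\tfrac12A_k\le f_l-f_i\le g_l^T(x_l-x_i)\le n_l^T(x_i-x_l)+C\sqrt{\delta_l\Lambda A_k}.$$
By Young's inequality,
$$A_k\le4n_l^T(x_i-x_l)+C\delta_l\Lambda. \tag{10}$$
The first assertion follows from (3) and $\Lambda\le M$. It implies the second when $\Lambda>1/2$.

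If $\Lambda\le1/2$, then (7) and (3) give $h_{q+1}(n_l)\le2h_l(n_l)\le C(\delta_l+\tau)$ for $i\le q<l$. Hence
$$n_l^T(x_i-x_l)=-\sum_{q=i}^{l-1}n_l^Ts_q\le C(\delta_l+\tau)\sum_{q=i}^{l-1}r_q,$$
and (10) completes the proof. $\square$

Define
$$\kappa_0=1,\qquad\kappa_1=\frac2{1+\nu},\qquad\kappa_{n+1}=\frac12+\frac{\kappa_n}{1+\nu}\quad(n\ge1).$$
This sequence increases strictly to $(1+\nu)/(2\nu)$, and the exponent (2) is $\kappa=\kappa_{M-1}$.

**Lemma 2.4** *For every $k$ and every $0<\tau\le1/2$,*
$$A_k^\kappa\le C\Delta_k,\qquad A_k\le C\big(\tau T_k+\tau^{1-\kappa}\Delta_k\big). \tag{11}$$

*Proof.* Write $A=A_k$. If $t=j$, then $A\le2\Delta_k$ and both inequalities hold. Let $t<j$, and suppose that a number $\mu\in[A,\max(1,e_0)]$ satisfies
$$\lambda_t\le A/\mu,\qquad \delta_l\ge\mu/C_1\quad(t<l<j). \tag{12}$$
We prove by induction that
$$b_{t+n}\ge A\mu^{\kappa_n-1}/C,\qquad 0\le n\le j-t. \tag{13}$$
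The case $n=0$ holds by the definition of $t$.

Let $l=t+n<j$. By (6), either $b_{l+1}\ge b_l/2$ or $\|s_l\|\ge b_l^{1/(1+\nu)}/C$. In the first case the induction step follows because $\mu$ is bounded and $\kappa_{n+1}>\kappa_n$. Consider the second case.

If $n=0$, then (4) and (12) give $\|s_t\|^2\le CAb_{t+1}/\mu$. Since $A\le\mu$ and $\kappa_1<2$,
$$Cb_{t+1}\ge\mu A^{\kappa_1-1}\ge A\mu^{\kappa_1-1}.$$
If $n\ge1$, then (4) and (12) give $\|s_l\|\le Cb_{l+1}/\sqrt\mu$. Therefore
$$Cb_{l+1}\ge\mu^{1/2}\big(A\mu^{\kappa_n-1}\big)^{1/(1+\nu)}=\mu^{\kappa_{n+1}}(A/\mu)^{1/(1+\nu)}\ge A\mu^{\kappa_{n+1}-1}.$$
This proves (13). As $j-t\le M-1$, we conclude that (12) implies
$$A\le C\mu^{1-\kappa}\Delta_k. \tag{14}$$

By Lemma 2.3, condition (12) holds with $\mu=A$. This gives the first inequality in (11), and also the second when $\tau\le A$. The second inequality is trivial when $A\le2C_1\tau T_k$. In the remaining case $\tau>A>2C_1\tau T_k$. Then $\lambda_t\le T_k\le A/\tau$, and Lemma 2.3 gives $\delta_l>\tau$ for $t<l<j$. Thus (14) holds with $\mu=\tau$. $\square$

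The next two lemmas bound the accumulated errors in terms of
$$S_n=\sum_{k=0}^n\lambda_ke_k.$$

**Lemma 2.5** *Assume $\kappa<2$. For every $\eta>0$ there is $C_\eta$ such that $\sum_{k=0}^nA_k\le C_\eta+\eta S_n$ for all $n$.*

*Proof.* Choose $c>1$ with $c(\kappa-1)<1$. For $q\ge1$, consider the interval
$$I_q=\{k\le n:\ 2^{-q-1}<e_k\le2^{-q}\},$$
and take $\tau=2^{-cq}$. By (9), the last $M$ indices of $I_q$ contribute at most $M2^{-q}$ to the sum of the $A_k$. For the other indices $k$, all terms of $T_k$ have their index in $I_q$. Moreover, $\sum_{k\in I_q}\Delta_k\le M2^{-q}$. Lemmas 2.2 and 2.4 yield
$$\sum_{k\in I_q}A_k\le C\Big(2^{-q}+2^{-q(1-c(\kappa-1))}+q2^{-cq}\Big)+Cq2^{-(c-1)q}\sum_{k\in I_q}\lambda_ke_k .$$
The first term is summable in $q$. The coefficient of the last sum is at most $\eta$ for all $q\ge q_\eta$, with $q_\eta$ independent of $n$. Since only finitely many $k$ satisfy $e_k>2^{-q_\eta}$, the assertion follows. $\square$

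**Lemma 2.6** *Let $\zeta_k\ge0$ be nonincreasing, with $\sum_{k\ge1}\zeta_kk^{-1/\kappa}<\infty$. For every $\eta>0$ there is $C_\eta$ such that $\sum_{k=0}^n\zeta_k\|s_k\|\le C_\eta+\eta S_n$ for all $n$.*

*Proof.* Put $\gamma=1/\kappa<1$, $Q=2^q$ and $\tilde e_k=e_k+1/Q$. In the next three displays, the sums run over $Q\le k<2Q$ with $k\le n$.

By (4), (9) and (11), $\|s_k\|^2\le C\lambda_k\Delta_k^\gamma$. The Cauchy–Schwarz and Hölder inequalities give
$$\Big(\sum\|s_k\|\Big)^2\le C\Big(\sum\lambda_k\tilde e_k\Big)\sum\frac{\Delta_k^\gamma}{\tilde e_k}\le C\Big(1+\sum\lambda_ke_k\Big)Q^{1-\gamma}\Big(\sum\Delta_k\tilde e_k^{-\kappa}\Big)^\gamma .$$
Since $\Delta_k=\tilde e_k-\tilde e_{k+M}$,
$$\sum\Delta_k\tilde e_k^{-\kappa}\le M\int_{1/Q}^\infty y^{-\kappa}\,dy\le CQ^{\kappa-1}.$$
Consequently,
$$\sum\zeta_k\|s_k\|\le C\zeta_QQ^{1-\gamma}\Big(1+\sum\lambda_ke_k\Big).$$
By Cauchy's condensation test, the numbers $\zeta_QQ^{1-\gamma}$ are summable in $q$, and in particular tend to zero. Sum over $q$ and include the finitely many initial blocks in $C_\eta$. $\square$

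We can now prove convergence of the whole sequence.

**Theorem 2.1** *Let $M\ge2$ and $0<\nu<1$. Assume (H) and $\kappa(\nu,M)<2$. Suppose that, for some symmetric positive definite matrix $D$,*
$$\|D_k-D\|\le\zeta_k+\zeta_k',\qquad\sum_{k\ge1}\zeta_kk^{-1/\kappa}<\infty,\qquad\sum_{k\ge0}\zeta'_k<\infty, \tag{15}$$
*where $\zeta_k,\zeta_k'\ge0$ and $\{\zeta_k\}$ is nonincreasing. Then, for every choice of $\alpha_k\in[\alpha_{min},\alpha_{max}]$, the SGP sequence converges to a solution of (1). Condition (15) holds, in particular, if $\|D_k-D\|=O(k^{-p})$ with $p>1-1/\kappa$.*

*Proof.* Let $z$ be a solution. By (3) and convexity,
$$d_k^TB_k(x_k-z)\le\delta_k+g_k^T(z-x_k)\le\delta_k-(f_k-f_*).$$
For $k\ge1$, (9) gives $f_k-f_*\ge e_k-A_{k-1}$. Multiplying by $\alpha_k\lambda_k$, we obtain
$$s_k^TD_k^{-1}(x_k-z)\le-\alpha_{min}\lambda_ke_k+C(A_{k-1}+A_k).$$
Moreover, $\|s_k\|^2\le CA_k$, $\|x_k-z\|\le C$ and $\|D_k^{-1}-D^{-1}\|\le C\|D_k-D\|$. Expanding the square therefore gives
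$$\|x_{k+1}-z\|^2_{D^{-1}}\le\|x_k-z\|^2_{D^{-1}}-2\alpha_{min}\lambda_ke_k+R_k, \tag{16}$$
where $R_k=C(A_{k-1}+A_k+\zeta_k\|s_k\|+\zeta'_k)$.

Lemmas 2.5 and 2.6, with $\eta$ sufficiently small, show that $\sum_{k=1}^nR_k\le C+\alpha_{min}S_n$. Summing (16), we find that $\{S_n\}$ is bounded, and hence that $\sum_kR_k<\infty$. Thus $\|x_k-z\|_{D^{-1}}$ converges for every solution $z$. The sequence has an accumulation point, which is a solution. Taking this point as $z$ shows that the limit is zero. $\square$

## 3. Sharpness of the exponents

Throughout this section $M\ge2$, $0<\nu<1$, and
$$\beta\le1/10,\qquad[\theta,5]\subset[\alpha_{min},\alpha_{max}]. \tag{17}$$
The parameter values used in the experiments of [1] satisfy (17). We fix numbers $\zeta_k\in[0,1-1/L]$ and assume one of the following:

* **(a)** $\kappa>2$; here $\zeta_k\equiv0$ is allowed.
* **(b)** $\zeta_k\ge c(k+1)^{-p}$ for some $c>0$ and $0\le p<1-1/\kappa$.

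### 3.1. Setting

Put $m=M-1$, write $x=(\xi,u,w,v,z)\in\mathbb R^m\times\mathbb R^4$, and let
$$\Omega=\{x:\ \xi\in[0,1]^m,\ |u\pm w|\le1,\ |v|\le1,\ |z|\le1\}.$$
Each $D_k$ will equal the identity except for its $(u,w)$ and $(w,u)$ entries, whose common value has modulus at most $\zeta_k$. Hence $D_k\in\mathcal D_L$ and $\|D_k-I\|\le\zeta_k$. After a rotation of the $(u,w)$-plane by $\pi/4$, the set $\Omega$ is a box and all these matrices are diagonal. The projection acts on $\xi$ by componentwise clipping.

Call a finite run $x_0,\dots,x_{k_0}$ *stable* if $d_k\ne0$ for $k<k_0$ and no line-search test performed, whether accepted or rejected, holds with equality. For fixed $\alpha_k,D_k,\lambda_k$, the iterates depend continuously on $f\in C^1(\Omega)$. Hence, under a sufficiently small $C^1$ perturbation of $f$ with the same $x_0,\alpha_k,D_k$, a stable run keeps its $\lambda_k$, remains stable and moves only slightly.

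A *stage* consists of a convex function $f\ge0$, nondecreasing in $v$ and with $\nu$-Hölder gradient, together with a stable run having the following properties.

* **(S1)** At $x_{k_0-1}$ we have $f>0$ and $\xi_l<\alpha_{k_0-1}\,\partial f/\partial\xi_l$ for all $l$. Moreover, $\lambda_{k_0-1}=1$.
* **(S2)** At $x_{k_0}$ we have $|u|,|v|,|z|<1/4$ and $|w|<1/3$.
* **(S3)** The function $f$ vanishes on a neighbourhood of the segment obtained from $x_{k_0}$ by letting $w$ range over $[-1/2,1/2]$.

By (S1), $\xi=0$ at $x_{k_0}$, and this remains true after small perturbations.

### 3.2. Extension of a stage

The next lemma adds a small convex function that produces many cycles of $M$ iterations. In each cycle, one long step lowers the objective and moves $w$. The other $m$ steps climb almost back to the reference value, at the cost predicted by Lemma 2.4.

**Lemma 3.1** *Consider a stage and a sign $\chi\in\{-1,1\}$ such that $\chi w<1/4$ at its last point. There is a convex function $\varphi$, of arbitrarily small $C^{1,\nu}(\Omega)$ norm, such that $f+\varphi$ forms a longer stage whose last point satisfies $\chi w>1/4$. The point $x_0$ and the parameters $\alpha_k,D_k$, $k<k_0$, are unchanged.*

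*Proof.* All asymptotic notation refers to a parameter $\varepsilon\to0$ and is uniform over the cycles constructed below. We write $a\gg b$ for $b=o(a)$, and take $D_k=I$ in every new step unless stated otherwise.

*The perturbation.* Put $\omega=\log(1/\varepsilon)$ and $E_0=\varepsilon^2$. For $1\le i\le m$, define
$$t_i=\omega E_{i-1}^{1/(1+\nu)},\qquad c_i=E_{i-1}/t_i,\qquad E_1=\omega t_1^2,\qquad E_i=\omega\varepsilon t_i\quad(i\ge2),$$
and let $\rho=\sqrt{E_m}$. Then $E_i=\varepsilon^{2\kappa_i+o(1)}$ and $\rho=\varepsilon^{\kappa+o(1)}$. Since the $\kappa_i$ increase strictly and stay below $(1+\nu)/(2\nu)$,
$$E_0\gg\dots\gg E_m,\qquad c_1\gg\dots\gg c_m\gg\varepsilon\gg t_1\gg\dots\gg t_m. \tag{18}$$

Fix a convex function $\psi$ with Lipschitz derivative such that $\psi(y)=\max(y,0)$ for $|y|\ge1/10$. Put $\ell_2=\xi_2$ and $\ell_i=\xi_i-\xi_{i-1}$ for $i\ge3$. In the following formulas, and for the rest of the construction, $(u,z)$ is measured from a centre to be chosen below:
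$$W_1=\varepsilon^2\sum_\pm\psi\Big(\frac{\xi_1}{t_1}+\frac{\pm u-\sum_{l=2}^m\xi_l}{\varepsilon}-\chi w-3\Big),\qquad W_i=E_{i-1}\psi\Big(\frac{\ell_i}{t_i}-1\Big)\quad(2\le i\le m),$$
$$U=\varepsilon t_1\sum_\pm\psi\Big(\frac{\pm u-\xi_1}\varepsilon-1\Big),\qquad Z=\varepsilon^2\sum_\pm\psi\Big(\frac{\pm z+\xi_1}\varepsilon-1\Big),\qquad V=\rho^2\psi\Big(\frac{v-\bar v}\rho\Big).$$
Set $G=\sum_iW_i+U+Z$ and $\varphi=G+V$.

Each summand has the form $E\psi(\ell)$, where $\ell$ is affine with gradient $O(1/t)$ for one of the scales $t\in\{t_i,\varepsilon,\rho\}$. The gradient of the summand is $O(E/t)$, with $\nu$-Hölder constant $O(E/t^{1+\nu})$. For $W_i,U,Z,V$, the last ratio equals $\omega^{-1-\nu}$, $t_1\varepsilon^{-\nu}$, $\varepsilon^{1-\nu}$ and $\rho^{1-\nu}$, respectively. Hence $\|\varphi\|_{C^{1,\nu}(\Omega)}\to0$, uniformly for bounded centres and $|\bar v|\le1$.

We first construct the run with $V$ replaced by the linear function $\rho(v-\bar v)$. For this function, $\bar v$ only contributes an additive constant.

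*Choice of the centre.* Take a small closed disc around the original $(u,z)$-coordinates of $x_{k_0}$. To each centre in this disc, associate the absolute $(u,z)$-coordinates of the perturbed $x_{k_0}$ minus $(2\varepsilon,3\varepsilon/2)$. For small $\varepsilon$, this continuous map sends the disc into itself. Choose a fixed point, which exists by Brouwer's theorem. In centred coordinates, the perturbed $x_{k_0}$ then has
$$\xi=0,\qquad u=2\varepsilon,\qquad z=3\varepsilon/2 .$$
All subsequent iterates and trial points will have $\xi,u,z=O(\varepsilon)$ and $|w|\le1/2$, and $v$ will change by $o(1)$ in total. The old function therefore vanishes near them, and only the constraints $\xi\ge0$ can be active.

*Clearing the memory.* By (S1), the reference values $F_k$ remain bounded away from zero during the next $M-1$ steps. These steps are therefore accepted strictly with $\lambda=1$. Use $\alpha=3$ in the first $M-2$ of them and $\alpha=7/2$ in the last.

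Here $\partial G/\partial\xi_1=\varepsilon-t_1>0$ and the other $\xi$-derivatives vanish, so $\xi$ stays zero. Also $u=(2+o(1))\varepsilon$. The variable $z$ changes sign at each step and keeps modulus $3\varepsilon/2$, until the last step gives it modulus $2\varepsilon$. Thus $G=(1/2+o(1))\varepsilon^2$ before that step, and afterwards $G$ has a value
$$\bar G=(1+o(1))\varepsilon^2 .$$

Call $x_k$ a *peak* if $G(x_k)=\bar G$ and its objective value equals $F_k$. The point just reached is a peak. At any peak, $F_k=\dots=F_{k+M-1}$.

Call a point a *ground point* if $\xi=0$, $z=0$ and $|u|=(2+o(1))\varepsilon$. Near such a point $G$ coincides with $U$, whose value is $o(\varepsilon^2)$. From the first peak, the full step with $\alpha=2$ leads to a ground point. It lowers the objective by $(1+o(1))\varepsilon^2$ and has $\sigma=(2+o(1))\varepsilon^2$, so it is accepted strictly.

*Climbing.* Starting from a ground point that follows a peak, we construct $m$ steps after which $G$ takes successively the values
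$$\bar G-E_1,\ \dots,\ \bar G-E_{m-1},\ \bar G. \tag{19}$$
At all these points, the decrease of the linear term since the peak lies between $\rho^2$ and $O(\rho^2)$. Hence the distance of the objective below the reference value is $(1+o(1))E_{i-1}$ before step $i$ and at least $E_i$ after it. After step $m$ this distance is $O(E_m)$, so by (18) the point reached is a new peak.

For step 1, take $\lambda=1$. It gives $\xi_1=\alpha t_1$, changes $u$ by $O(t_1)$ and leaves the other $\xi_l$ at zero. For $\alpha$ near $2+\chi w$, the new value of $G$ is $(\alpha-1-\chi w+o(1))\varepsilon^2$. By the intermediate value theorem, some $\alpha=2+\chi w+o(1)$ gives the first value in (19). Since $\sigma=\alpha(2t_1^2+\rho^2)\le3E_1$, the step is accepted strictly.

Before step $i\ge2$, the following properties hold inductively:

* each of $W_1,\dots,W_{i-1}$ and $U$ has one $\psi$-argument equal to $1+o(1)$, and all other arguments in $G$ are at most $-1+o(1)$;
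* $\ell_i=\dots=\ell_m=0$;
* $\xi_1\le(5/2+o(1))t_1$ and $\xi_l=O(t_2)$ for $l\ge2$.

The derivative of $G$ with respect to $\xi_l$ is then $(1+o(1))c_l$ for $l<i$ and $-\varepsilon$ for $l\ge i$. By (18), for $\alpha\in[\theta,5]$ the corresponding components of $d$ are $-\xi_l$ and $\alpha\varepsilon$, respectively. It follows that $\delta=O(\varepsilon^2)$.

A trial with $\lambda=O(t_i/\varepsilon)$ gives $\ell_i=(1+o(1))\lambda\alpha\varepsilon$. It keeps $\ell_l=0$ for $l>i$ and changes the remaining arguments by $O(\lambda)=o(1)$. Apart from $W_i$, the objective therefore changes by
$$O(\lambda\varepsilon^2)=O(\varepsilon t_i)=o(E_i).$$
Choose the power $\lambda$ of $\theta$ for which $\alpha^*=2t_i/(\lambda\varepsilon)\in[2\theta,2)$. For $\alpha$ near $\alpha^*$, the increase of $G$ is $(2\alpha/\alpha^*-1+o(1))E_{i-1}$. Thus some $\alpha=\alpha^*+o(1)$ gives the $i$th value in (19).

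This trial passes the test strictly, because $\lambda\delta=o(E_i)$. The trial $\lambda/\theta$ raises the objective by $(2/\theta-1+o(1))E_{i-1}$, and so exceeds the reference value. By convexity, all longer trials exceed it as well. Backtracking therefore selects exactly $\lambda$, and the listed properties hold with $i+1$ in place of $i$.

*The long step.* At a peak $x_k$ reached by climbing, the $\xi_l$-derivative is $(1+o(1))c_l$ for every $l$. Moreover,
$$\partial G/\partial u=(\varepsilon+t_1)\operatorname{sgn}u,\qquad \partial G/\partial w=-\chi\varepsilon^2 .$$
Give $D_k$ the off-diagonal entry $-\chi\zeta_k\operatorname{sgn}u$. A full step with a suitable $\alpha=4+o(1)$ sends $\xi$ to zero and $u$ exactly to $-2\varepsilon\operatorname{sgn}u$. It has $\sigma\le(13/2+o(1))\varepsilon^2$ and lowers the objective by $(1+o(1))\varepsilon^2$. By (17), it is accepted strictly.

The new point is a ground point, and we repeat the climb. Errors do not accumulate, because $\xi$, $|u|$ and the peak value of $G$ are reset exactly in each cycle.

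*Number of cycles.* The long step increases $\chi w$ by at least $\varepsilon^2+\zeta_k\varepsilon$. No new step decreases $\chi w$, and a cycle changes it by $O(\varepsilon)$. Continue until a peak reached by climbing first has $\chi w>1/4$.

The number of cycles is $O(\varepsilon^{-2})$ in case (a) and $O(\varepsilon^{-1/(1-p)})$ in case (b). Each cycle changes $v$ by $O(\rho)$, where $\rho=\varepsilon^{\kappa+o(1)}$. In both cases the total change of $v$ is $o(1)$, as required above.

*The last step.* From the last peak, take $D_k=I$, $\lambda=1$ and $\alpha=2+o(1)$, chosen so that the new point has $\xi=0$ and $u=z=0$. Now define $\bar v$ as the $v$-coordinate of the last peak minus $\rho$, and restore $V$.

The coordinate $v$ is nonincreasing along the entire run. Hence $V$ agrees with $\rho(v-\bar v)$ near every iterate except the last. Since $V\ge\rho(v-\bar v)$ everywhere, all rejections remain strict. At the last point the argument of $V$ is $-1+o(1)$, so the objective is zero. The last step has $\sigma\le(9/2+o(1))\varepsilon^2$ and is therefore accepted strictly.

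Properties (S1) and (S2) hold by construction. At the last point, all arguments in $\varphi$ are at most $-1+o(1)$, for every $w\in[-1/2,1/2]$. This gives (S3). $\square$

### 3.3. Nonconvergent runs

**Theorem 3.1** *Let $M\ge2$ and $0<\nu<1$, and assume (17) and either (a) or (b). There are a compact box $\Omega\subset\mathbb R^{M+3}$, a function satisfying (H), steplengths $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and diagonal matrices $D_k\in\mathcal D_L$ with $\|D_k-I\|\le\zeta_k$, for which SGP generates an infinite nonconvergent sequence. In case (a), one may take $D_k=I$ for every $k$.*

*Proof.* Let $f^0=\psi(4\sum_l\xi_l-1)$, and let $x_0$ have $\xi_1=1/2$ and all other coordinates zero. With $\alpha_0=1$ and $D_0=I$, the full step reaches the origin, lowers $f^0$ from $1$ to $0$, and has $\sigma_0=2$. This is a stage.

Apply Lemma 3.1 repeatedly, with $\chi=(-1)^j$, to obtain stages with functions $f^j=f^{j-1}+\varphi_j$. For each $j\ge1$, choose $\eta_j>0$ so that perturbations of $f^j$ of norm at most $\eta_j$ preserve its line-search decisions, its stability and the inequality $(-1)^jw>1/4$ at its last point. Require
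$$\|\varphi_{j+1}\|_{C^{1,\nu}(\Omega)}\le2^{-j-1}\min(1,\eta_1,\dots,\eta_j).$$
Then $f^j$ converges in $C^{1,\nu}(\Omega)$ to a convex function $f$ with $\|f-f^j\|_{C^{1,\nu}(\Omega)}\le\eta_j$ for every $j\ge 1$.

For this function, the chosen parameters generate an infinite run in which both $w>1/4$ and $w<-1/4$ occur infinitely often. The rotation described in subsection 3.1 makes $\Omega$ a box and the matrices diagonal. $\square$

**Corollary 3.1** *Let $0<\nu<1$ and $p\ge0$. The following statements are equivalent.*

1. *In every dimension, for every $M\ge2$, all admissible algorithm parameters and every problem satisfying (H), each infinite SGP run with $\|D_k-I\|=O(k^{-p})$ converges.*
2. *$\nu\ge1/3$ and $p\ge(1-\nu)/(1+\nu)$.*

*Proof.* As $M\to\infty$, $\kappa(\nu,M)$ increases strictly to $(1+\nu)/(2\nu)$. If statement 2 holds, then $\kappa<2$ and $p>1-1/\kappa$ for every $M$, so Theorem 2.1 applies. Otherwise, for large $M$ we have $\kappa>2$ or $p<1-1/\kappa$, and Theorem 3.1 applies with $\zeta_k=(1-1/L)(k+1)^{-p}$. $\square$

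Shorter memories tolerate less regularity. For $M=2$, every $\nu\in(0,1)$ is admissible and the threshold for $p$ is $(1-\nu)/2$. For $M=3$, the threshold for $\nu$ is $2/\sqrt3-1$.

## 4. A consequence for image deblurring

The Kullback–Leibler functional of [1, section 3], with positive background, is convex and twice continuously differentiable on the nonnegative orthant, and its level sets are bounded. It therefore satisfies (H) for every $\nu<1$, with or without the flux constraint. Consider the scaling rule of [1] with a decreasing threshold, as proposed in [5]:
$$(D_k)_{ii}=\min\big\{L_k,\max\{1/L_k,(x_k)_i\}\big\},\qquad L_k=1+c(k+1)^{-p},\qquad c>0.$$
Theorem 2.1 gives convergence for every $p>0$ and every $M\ge2$, whereas [5] requires $p>1$ and $M=1$.

If a penalty $\mu\sum_i|(Rx)_i|^q$ is added, where $R$ is a matrix, $\mu>0$ and $4/3\le q<2$, then (H) holds with $\nu=q-1$. Convergence for every $M\ge 2$ follows whenever $p\ge(2-q)/q$. Neither statement requires the minimizer to be unique.

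## 5. Conclusions

For convex problems with bounded initial level set and Hölder continuous gradient, the single exponent $\kappa(\nu,M)$ determines both the regularity and the decay of the scaling needed to guarantee convergence of the nonmonotone SGP iterates. The positive result holds on every closed convex feasible set in $\mathbb R^N$, and the matching counterexamples use only boxes and diagonal matrices.

For fixed $M$, the equality cases $\kappa=2$ and $p=1-1/\kappa$ remain open. The counterexamples use the freedom to select any $\alpha_k\in[\alpha_{min},\alpha_{max}]$, and we do not know whether a specific Barzilai–Borwein rule allows weaker conditions.
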